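\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Distributed Convex Optimization from Gradients and Bearings Alone: A Necessary and Sufficient Condition for Linear Agents with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which linear agents with bounded inputs can minimize a sum of convex functions when they exchange no messages and measure neither positions nor velocities. Each agent knows its own detectable model and a common clock. It senses a subgradient of its objective function at its current position and the sum of the unit vectors pointing to its neighbors. Both measurements may carry bounded zero-mean noise of finite correlation time. The graph is undirected and uniformly jointly connected, and the team objective has a nonempty bounded set of minimizers. We prove that the problem is solvable for all such objectives and graphs, from every initial state, if and only if each agent could steer its position to any given point if it knew its own state. The agents may be heterogeneous, of any order and nonminimum phase. The functions may be nonsmooth and may grow arbitrarily fast. The time-averaged error is almost surely at most $t^{-1/2+o(1)}$, and under noise no controller has a better exponent for all objectives. The results are asymptotic and give no practical bound on the transient.

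\vspace{0.1cm}
\noindent{\bf Keywords}: Distributed optimization, Bearing measurements, Input saturation, Linear multi-agent systems
\end{abstract}

\section{Introduction}
Distributed optimization asks a team of agents to agree on a minimizer of a sum of functions, each of which is available to a single agent. When the agents are vehicles, the decision variable is a position, and what can be achieved depends on how they move and what they sense. For single integrators, article \cite{NO} combined subgradient steps with averaging, while articles \cite{WE,KCM} used integral feedback. The nonsmooth algorithms of \cite{LRF,LR,ZYB} need much less information about a neighbor, namely the direction (bearing) or the sign of its relative position. In particular, Lin and Ren \cite{LR} let the gain of the direction term grow adaptively, so that no bound on the gradients is required.

This economy is lost once the agents have inertia. The double-integrator algorithm of \cite{LR} uses the agent's own velocity, the direction of a combination of relative position and relative velocity, and the gradient at a point that the agent does not occupy. Articles \cite{ZLWC,TDH,LYLX,MLH} treated general linear agents, article \cite{XL} treated high-order agents with bounded inputs, and article \cite{LQHJ} used measured gradients. However, these designs feed back each agent's own state or output, and most of them exchange auxiliary variables. Even for synchronization without an objective function, the recent design in \cite{SSN} that needs neither messages nor knowledge of the network assumes relative degree one.

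We ask whether the two measurements of the single-integrator algorithm of \cite{LR}, a gradient and the bearings, are enough for agents of higher order. To our knowledge this was unknown even for frictionless point masses with bounded thrust. Such an agent does not know where it is or how fast it is drifting. Its bearings carry no range, and its own objective function may be constant.

We answer the question for detectable linear agents that know their own models and share a clock. We assume an undirected, uniformly jointly connected graph, convex objectives whose sum has a nonempty bounded set of minimizers, and bounded zero-mean measurement noise of finite correlation time. Under these assumptions, the two measurements suffice whenever complete information would (Theorems \ref{main} and \ref{iff}). Each controller is built from the model and input bound of its own agent. The time-averaged error decays with exponent $1/2$, which under noise is the best possible even for one agent with full state feedback and unbounded inputs (Theorem \ref{lower}).

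The proof has to overcome two difficulties. The unknown drift can carry the agents arbitrarily far away, and a distant gradient can be huge and almost orthogonal to the direction of the minimizer, as it already is for $s_1^4+s_2^2$. We therefore let each agent search among its own free motions, using a learning rule that tolerates gradients of any size. This rule combines exponential weights \cite{HAK} with the center of gravity method \cite{Levin,Newman}. The second difficulty is that searching must eventually stop, although no agent can tell the others to stop. We use a private alarm, and show that an agent whose alarm is silent satisfies the same inequality as one that searches.

Several other ingredients are known. The cancellation of the bearings is taken from \cite{LRF,LR}, and their interpretation as an exact penalty appears in \cite{ZYB}. The shrinking scales resemble the zooming of quantized control \cite{BL}. For a single system, stabilization with bounded inputs was characterized in \cite{SSY}, and stabilization from saturated outputs was studied in \cite{Kreis}.

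Notations. $\mathcal I=\{1,\ldots,n\}$; $\|\cdot\|$ is the Euclidean norm; $\partial f$ is the subdifferential of $f$; $P_\Sigma$ is the projection onto a closed convex set $\Sigma$; $\sat_r$ is the projection onto the ball of radius $r$ about the origin; $|E|$ is the measure of $E\subset\R$; and $\avg_E\phi=|E|^{-1}\int_E\phi(t)\,dt$.

\section{Preliminaries}
This section fixes the graph terminology and quotes two known lemmas.

The sensing graph on $\mathcal I$ is described by measurable weights $a_{ij}(t)=a_{ji}(t)\in[0,1]$. Agents $i$ and $j$ see each other at time $t$ when $a_{ij}(t)>0$. The graph is \emph{uniformly jointly connected} if there are $\tau\ge1$ and $a_0>0$ such that, for every $t\ge0$, the pairs with $\int_t^{t+\tau}a_{ij}\ge a_0$ form a connected graph. No dwell time is required, and the graph may be disconnected at every instant.

\begin{lemma}[Markov and Remez inequalities, see \cite{BE}]\label{poly}
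Let $P$ be a real polynomial of degree at most $d$, let $J$ be a compact interval, and let $E\subset J$ have positive measure. Then
\[
\max_J|P'|\le \frac{2d^2}{|J|}\max_J|P|,\qquad \max_J|P|\le\Big(\frac{4|J|}{|E|}\Big)^d\sup_E|P|.
\]
\end{lemma}

\begin{lemma}[{\cite[Section 5]{LV}}]\label{logc}
Let $Z$ be a nonconstant affine function of a random vector with a log-concave density. If $Z$ has mean zero and standard deviation $\sigma$, then $\mathbb P(Z\le0)\ge1/e$ and the density of $Z$ is at most $1/\sigma$.
\end{lemma}

\section{Distributed Optimization Problem}
Agent $i\in\mathcal I$ is the linear system
\begin{equation}\label{plant}
\dot\xi_i=A_i\xi_i+B_iu_i,\qquad x_i=C_i\xi_i\in\R^m,\qquad \|u_i\|\le\bar u_i,
\end{equation}
where $x_i$ is its position and $\bar u_i>0$ is prescribed. The state and input dimensions may differ between agents. Throughout, $(C_i,A_i)$ is detectable. Agent $i$ has a convex objective function $f_i:\R^m\to\R$, and it measures only
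\begin{equation}\label{meas}
\hat g_i=g_i+\nu_i,\qquad \hat b_i=b_i+\nu_i',
\end{equation}
where $\nu_i,\nu_i'$ are noises and
\[
g_i(t)\in\partial f_i(x_i(t)),\qquad b_i(t)=\sum_{j\ne i}a_{ij}(t)\frac{x_j(t)-x_i(t)}{\|x_j(t)-x_i(t)\|}.
\]
A term with $x_j=x_i$ is zero. A \emph{local controller} computes $u_i(t)$ from $(A_i,B_i,C_i,\bar u_i)$, the time $t$, and the past of $(\hat g_i,\hat b_i)$.

Let $F=\sum_if_i$ have minimum value $F^*$ and minimizer set $X$. The goal is
\begin{equation}\label{goal}
x_i(t)-x_j(t)\to0,\qquad \dist(x_i(t),X)\to0\qquad\text{for all }i,j\in\mathcal I.
\end{equation}
The speed of convergence is measured by
\[
\mathcal E(t)=\avg_{[0,t]}\sum_{i}\big(F(x_i)-F^*+\|x_i-x_1\|\big).
\]

\begin{assumption}\label{aX}
The set $X$ is nonempty and bounded.
\end{assumption}

\begin{assumption}\label{aG}
The graph is uniformly jointly connected, with fixed constants $\tau$ and $a_0$.
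\end{assumption}

\begin{assumption}\label{aN}
The weights, subgradients and noises are progressively measurable for a complete right-continuous filtration $(\mathcal F_t)$. Each noise $\nu\in\{\nu_i,\nu_i'\}$ satisfies $\|\nu(t)\|\le\bar\nu$ for a constant $\bar\nu$, and $\mathbb E[\nu(t)\mid\mathcal F_{t-\tau}]=0$ for $t\ge\tau$.
\end{assumption}

\begin{assumption}\label{aA}
For each $i$, the pair $(A_i,B_i)$ is stabilizable, no eigenvalue of $A_i$ has positive real part, and $C_i\ker A_i=\R^m$.
\end{assumption}

Using one $\tau$ in Assumptions \ref{aG} and \ref{aN} loses nothing, since $\tau$ can be increased in both. The noises may be zero, and the individual $f_i$ need not be bounded below. The agents do not know $n$, $\tau$, $a_0$ or $\bar\nu$. The last condition in Assumption \ref{aA} says that an agent can rest at any position.

\section{Main Results}
\subsection{The Algorithm}\label{alg}
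We describe one agent and omit its index. Split its model into a Hurwitz block and a block with imaginary spectrum. The controller uses only the second block. In this subsection and the next, $(A,B,C)$ denotes that block and $d$ its dimension. It is controllable and observable, and $C\ker A=\R^m$.

In real Jordan coordinates $A=S+N$, where $S$ is skew-symmetric, $N$ is nilpotent and $SN=NS$. The orthogonal projection $\Pi$ onto $\ker N$ commutes with $S$. For $\phi\in\R^d$ and $T\ge1$, put
\[
Y(t)=Ce^{At},\qquad |\phi|_T=\max_{0\le t\le2T}\|e^{At}\phi\|=\max_{0\le t\le2T}\|e^{Nt}\phi\|.
\]
The vectors in $\ker N$ generate the bounded free motions, and for them $|\phi|_T=\|\phi\|$.

\begin{lemma}\label{free}
There is a constant $c$ such that the following hold for all $T\ge1$ and $\phi\in\R^d$.
\begin{enumerate}
\item[(a)] $\|\phi\|\le|\phi|_T\le cT^d\|\phi\|$ and $|\phi|_{2T}\le c|\phi|_T$.
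\item[(b)] $\|Ne^{Nt}\phi\|+\|(I-\Pi)e^{Nt}\phi\|\le c|\phi|_T/T$ for $t\in[0,2T]$.
\item[(c)] If $E\subset[0,2T]$ is a union of disjoint intervals of length at least $1$, then $|\phi|_T\le c(T/|E|)^d\avg_E\|Y\phi\|$.
\item[(d)] For every interval $J\subset[0,2T]$ of length $h\in(0,T]$, there is a smooth input $v$, linear in $\phi$ and zero outside $J$, with $\int e^{-At}Bv\,dt=\phi$. If $h\ge1$, then $\|v(t)\|\le c(T/h)^d\|\phi\|/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The components of $e^{Nt}\phi$ are polynomials of degree less than $d$, and $\|(I-\Pi)w\|\le c\|Nw\|$ for all $w$. Thus (a) and (b) follow from Lemma \ref{poly}.

By observability, $\int\|e^{At}\phi\|\le c\int\|Y\phi\|$ on every unit interval. The set $E$ is a union of unit intervals that cover almost every point at most twice. Hence $\avg_E\|e^{Nt}\phi\|\le c\avg_E\|Y\phi\|$. On at least half of $E$, the function $\|e^{Nt}\phi\|$ is at most twice its average. The Remez inequality gives (c).

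For (d), let $\chi$ be the characteristic polynomial of $A$, let $Q(s)=\sum_{j<d}Q_js^j$ be the adjugate of $sI-A$, and let $D=d/dt$. For any smooth $\psi$, the function $\xi=Q(D)B\psi$ solves $\dot\xi=A\xi+B\chi(D)\psi$. Each $Q_j$ is a monic polynomial in $A$ of degree $d-1-j$, so $[Q_0B,\ldots,Q_{d-1}B]$ has full row rank by controllability. We can therefore choose a solution of $\chi(D)\psi=0$, linear in $\phi$, with $Q(D)B\psi=e^{At}\phi$.

Rescale a fixed smooth step to obtain a function $\beta$ that is $0$ before $J$ and $1$ after $J$, with $|\beta^{(l)}|\le ch^{-l}$ for $l\le d$. The input $v=\chi(D)(\beta\psi)$ vanishes outside $J$ and takes the state from $0$ to $e^{At}\phi$. This gives the integral identity. The components of $\psi$ are combinations of the functions $t^je^{\lambda t}$ with coefficients at most $c\|\phi\|$, where $\lambda$ is a root of $\chi$ of multiplicity $r$ and $j<r$. We have
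\[
\chi(D)(\beta t^je^{\lambda t})=e^{\lambda t}\chi(D+\lambda)(\beta t^j),
\]
and $\chi(D+\lambda)$ contains only derivatives of orders $l\ge r$. For $h\ge1$, on $J$,
\[
|(\beta t^j)^{(l)}|\le cT^jh^{-l}\le cT^{r-1}h^{-r}\le c(T/h)^d/T.
\]
Since $|e^{\lambda t}|=1$, this proves (d).
\end{proof}

The agent keeps a vector $\theta(t)\in\R^d$, called its \emph{plan}. Its input will add the free motion $e^{At}\theta$ to the unknown motion caused by the initial state. The plan is zero on $[0,2]$. For $k\ge1$, \emph{epoch} $k$ is the interval $[T,2T)$, with parameters
\[
T=2^k,\qquad q=2^{\lceil\sqrt k\rceil},\qquad \alpha=T^{-1/2},\qquad h=\frac{T}{4k^2q^8}.
\]
For each fixed $a$ we have $k^a=o(q)$ and $q^a=T^{o(1)}$. The agent forms the signals
\[
\gamma=\hat g-q\hat b,\qquad \tilde\gamma=\sat_{q^6}(\hat g)-q\hat b,
\]
and proceeds as follows in every epoch.

\emph{1) Tracking.} From time $T$ until its alarm, or until $2T$ if there is no alarm,
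\begin{equation}\label{track}
\dot\theta=-\alpha\,\Pi e^{-St}C^\top\tilde\gamma .
\end{equation}

\emph{2) Drift correction.} At time $t_c=3T/2$, the agent computes
\[
\hat\theta=\arg\min_{\vartheta}\int_{5T/4}^{t_c}\|e^{At}(\theta(t)-\vartheta)\|^2dt,\qquad \hat\phi=\hat\theta-\theta(t_c^-).
\]
It adds $\Delta$ to its plan, where $\Delta=\hat\phi-\Pi e^{Nt_c}\hat\phi$ if $|\hat\phi|_T\le q^5$, and $\Delta=0$ otherwise. Call the resulting plan $\theta^0$. In the first case $e^{Nt_c}\Delta=(I-\Pi)e^{Nt_c}\hat\phi$. By Lemma \ref{free}(b), in both cases,
\begin{equation}\label{jump}
|\Delta|_T\le2q^5,\qquad \Pi e^{Nt_c}\Delta=0,\qquad \|e^{At_c}\Delta\|\le cq^5/T .
\end{equation}

\emph{3) Alarm.} The alarm time is the infimum of the times $t\in[t_c,2T)$ at which $\|\theta(t)-\theta^0\|\ge q$ or $\|\hat g(t)\|\ge q$. For the rest of the epoch, the plan changes only through the next rule.

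\emph{4) Search.} Divide $[t_c,2T)$ into $k^2$ equal \emph{stages}, and each stage into $q^8$ \emph{slots} of length $2h$. Stage $s=1,\ldots,k^2$ has the scale $R_s=2^{k^2-s}q^4$ and a convex candidate set $\Theta_s$, with $\Theta_1=\{\vartheta:\|\vartheta\|\le q\}$. Let $J_l$ be the second half of slot $l$ of the current stage.

A slot that begins strictly after the alarm is a \emph{search slot}. At the first search slot of each stage, a weight function $W$ is set equal to the indicator of $\Theta_s$. At the start of search slot $l$, the plan jumps to the centroid $\vartheta_l=\int\vartheta W/\int W$. At the end of the slot, the agent updates
\begin{equation}\label{update}
W(\vartheta)\leftarrow W(\vartheta)\exp\big(q^{-4}\min\{1,\mu_l^\top(\vartheta_l-\vartheta)\}\big),\qquad \mu_l=\frac{\avg_{J_l}Y^\top\gamma}{q^2R_s}.
\end{equation}
For every other slot, put $\vartheta_l=\theta^0$. At the end of the stage, whether or not it has searched, the agent sets
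\begin{equation}\label{cand}
\Theta_{s+1}=\Big\{\vartheta\in\Theta_1:\ q^{-8}\sum_l\avg_{J_l}\|Y(\vartheta_l-\vartheta)\|\le R_s/q\Big\}.
\end{equation}
If this set has zero volume, $\Theta_1$ is used instead. Here and below, $Y(\vartheta_l-\vartheta)$ denotes the function $t\mapsto Y(t)(\vartheta_l-\vartheta)$.

\emph{5) Input.} Each change of the plan is delivered by a contribution to a signal $v$. A jump in rule 4 is delivered during the first half of its slot by the input of Lemma \ref{free}(d). A change $d\theta$ made at time $t'$ by rule 1 or 2 contributes $K(t-t')e^{At'}d\theta$ for $t\in[t'+1,t'+2]$, where
\[
K(\sigma)=B^\top e^{-A^\top\sigma}\Big(\int_1^2e^{-At}BB^\top e^{-A^\top t}dt\Big)^{-1}.
\]
Since $\int_1^2e^{-A\sigma}BK(\sigma)\,d\sigma=I$, each completed contribution changes $\int e^{-At}Bv\,dt$ by exactly the change of the plan. The applied input is $u=\sat_{\bar u}(v)$.

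In (\ref{track}), the subgradient lowers the local objective and the bearings pull the agents together, as in \cite{LR}. This rule adjusts only the bounded free motions. Rule 2 infers the drift from the corrections that the agent has had to make. Rule 4 recovers from errors too large for rules 1 and 2.

\begin{remark}
The input at time $t$ depends only on measurements taken up to $t-1$ or before the current slot began. The closed-loop trajectory is therefore constructed step by step for all time, and Filippov solutions are not needed.
\end{remark}

\subsection{Convergence}
\begin{theorem}\label{main}
Let Assumptions \ref{aX}--\ref{aA} hold, and let every agent (\ref{plant}) use the local controller of Section \ref{alg}. Then, for all initial states, almost surely:
\begin{enumerate}
\item[(i)] the states are bounded, the inputs tend to zero, and only finitely many alarms occur;
\item[(ii)] the goal (\ref{goal}) is achieved;
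\item[(iii)] $\mathcal E(t)\le t^{-1/2+o(1)}$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

In the analysis, $c$ denotes positive constants that may change from line to line. These constants and the terms $o(1)$ may depend on the problem data and the initial states, but not on the sample path. The constants do not depend on the epoch.

Fix $x^*\in X$ and a closed ball $\mathcal B$ that contains $X$ in its interior. Let $\tilde f_i$ be the supremum of the affine functions that support $f_i$ at points of $\mathcal B$. These functions are convex and $L$-Lipschitz for some $L$, and $\tilde f_i\le f_i$ with equality on $\mathcal B$. By convexity, $\tilde F=\sum_i\tilde f_i$ has minimum value $F^*$ and minimizer set $X$, so it grows at least linearly. For $x=(x_1,\ldots,x_n)$, define
\begin{align*}
\Psi(x)&=\tilde F(x_1)-F^*+\sum_i\|x_i-x_1\|,\\
\Phi_t(x)&=\sum_i\tilde f_i(x_i)-F^*+q\sum_{i<j}a_{ij}(t)\|x_i-x_j\|.
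\end{align*}
Their Lipschitz constants are at most $c$ and $cq$. The function $\Psi$ is convex and nonnegative, it vanishes exactly when $x_1=\cdots=x_n\in X$, and
\begin{equation}\label{coer}
\Psi(x)\ge c^{-1}\sum_i\|x_i-x^*\|-c .
\end{equation}
As in \cite{LR}, the symmetry of the weights gives, for every $z\in\R^m$,
\begin{equation}\label{cancel}
-\sum_ib_i^\top(x_i-z)=\sum_{i<j}a_{ij}\|x_i-x_j\|.
\end{equation}
For $\phi=(\phi_1,\ldots,\phi_n)$, write $y^\phi_i(t)=x^*+Y_i(t)\phi_i$.

We need three lemmas. The first says that the penalty is exact along free motions, although the graph need not be connected at any instant.

\begin{lemma}\label{penalty}
For all large $k$, all $\phi$ and all intervals $J\subset[0,\infty)$ with $\tau\le|J|<\infty$, we have $\int_J\Phi_t(y^\phi)\,dt\ge\int_J\Psi(y^\phi)\,dt$.
\end{lemma}

\begin{proof}
The differences $y_i^\phi-y_j^\phi$ lie in a fixed finite-dimensional space $\mathcal Y$ of analytic functions that is invariant under time shifts. For $y\in\mathcal Y$, consider the infimum of $\int_0^\tau a\|y\|$ over measurable $a:[0,\tau]\to[0,1]$ with $\int_0^\tau a\ge a_0$. It is continuous and positively homogeneous in $y$. It is positive for $y\ne0$, because $y$ has finitely many zeros in $[0,\tau]$. By compactness it is at least $c^{-1}\int_0^\tau\|y\|$.

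Shift this inequality in time and add it along the paths provided by Assumption \ref{aG}. For $|J|=\tau$ we obtain
\[
\int_J\sum_i\|y_i^\phi-y_1^\phi\|\le c\int_J\sum_{i<j}a_{ij}\|y_i^\phi-y_j^\phi\|.
\]
By covering, the same holds for longer $J$ with $2c$ in place of $c$. Finally, $\sum_i\tilde f_i(y_i)-F^*\ge\Psi(y)-(L+1)\sum_i\|y_i-y_1\|$. The claim follows once $q\ge2c(L+1)$.
\end{proof}

The second lemma controls the update (\ref{update}). It requires no bound on $\mu$, which is why the objective functions may grow arbitrarily fast.

\begin{lemma}\label{weights}
Let $W$ be a log-concave function with $0<\int W<\infty$ and centroid $\bar\vartheta$. For any vector $\mu$ and any $\lambda\in(0,1]$, the function $W^+(\vartheta)=W(\vartheta)\exp(\lambda\min\{1,\mu^\top(\bar\vartheta-\vartheta)\})$ is log-concave, and $\int W^+\le(1+676\lambda^2)\int W$.
\end{lemma}

\begin{proof}
The exponent is concave, so $W^+$ is log-concave. Draw $\vartheta$ from the density $W/\int W$. Then $Z=\mu^\top(\bar\vartheta-\vartheta)$ has mean zero and some standard deviation $\sigma$. We bound $\mathbb Ee^{\lambda\min\{1,Z\}}$ using $e^y\le1+y+y^2$ for $y\le1$. If $\sigma\le26$, this gives the bound $1+\lambda^2\sigma^2\le1+676\lambda^2$. If $\sigma>26$, Lemma \ref{logc} gives $\mathbb P(Z\le-3)\ge1/e-3/26>1/4$. The expectation is then at most $\frac34e^\lambda+\frac14e^{-3\lambda}\le1+3\lambda^2$.
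\end{proof}

\begin{lemma}\label{noise}
Let $\nu$ be one of the noises. Let $\zeta$ be a measurable process with $\|\zeta\|\le1$ such that $\zeta(t)$ is $\mathcal F_{t-\tau}$-measurable for all large $t$. Almost surely, for all large $k$ and all intervals $J\subset[T,2T]$,
\[
\Big|\int_J\nu^\top\zeta\,dt\Big|\le k(1+|J|)^{1/2}.
\]
\end{lemma}

\begin{proof}
For large $j$, the integral over $[j\tau,(j+1)\tau]$ is bounded by $\bar\nu\tau$, is $\mathcal F_{(j+1)\tau}$-measurable, and has zero mean given $\mathcal F_{(j-1)\tau}$. The integrals with even $j$ are therefore martingale differences, and so are those with odd $j$. By Azuma's inequality, a sum of $r$ consecutive integrals exceeds $k\sqrt r/2$ in absolute value with probability at most $4e^{-k^2/c}$. Epoch $k$ contains at most $4^k$ such sums, so the Borel--Cantelli lemma applies. The two ends of $J$ contribute at most $2\bar\nu\tau\le k/2$.
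\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1.} We first show that saturation eventually stops, whatever the measurements are.

Since $\|\tilde\gamma_i\|\le cq^6$, tracking moves the plan by at most $cq^6T^{1/2}$ in an epoch. The drift correction moves it by at most $2q^5$, and a search jump lands in $\Theta_1$. Summing over the epochs gives
\begin{equation}\label{apriori}
\|\theta_i(t)\|\le cq^6T^{1/2}\qquad(t\le2T).
\end{equation}
By Lemma \ref{free}(d), a search jump therefore needs an input of size at most $T^{-1/2+o(1)}$. During tracking, $\|e^{A_it}\dot\theta_i\|\le c\alpha q^6$. Together with (\ref{jump}), this gives $\|v_i(t)\|\le t^{-1/2+o(1)}$. Hence $u_i=v_i$ after a deterministic time $t_1$, and the state of the Hurwitz block is also at most $t^{-1/2+o(1)}$.

For $t\ge t_1$, the state of the other block is $e^{A_it}\big(\phi_i^0+\int_0^te^{-A_i\sigma}B_iv_i\,d\sigma\big)$. The vector $\phi_i^0$ collects the initial state and the effect of saturation before $t_1$. Choose $\xi_i^*\in\ker A_i$ with $C_i\xi_i^*=x^*$, and put $\theta_i^*=\xi_i^*-\phi_i^0$. This is the unknown plan that would hold agent $i$ at $x^*$. It is $\mathcal F_{t_1}$-measurable, and $\|\theta_i^*\|\le c$.

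Outside the first halves of the search slots of agent $i$, the only undelivered changes of its plan are those made by rules 1 and 2 in the last two time units. At such times the state of this block is within $T^{-1/2+o(1)}$ of $\xi_i^*+e^{A_it}(\theta_i(t)-\theta_i^*)$. Consequently
\begin{equation}\label{repr}
x_i(t)=x^*+Y_i(t)(\theta_i(t)-\theta_i^*)+\delta_i(t),\qquad \|\delta_i(t)\|\le T^{-1/2+o(1)} .
\end{equation}

\textbf{Step 2.} Next we show that almost surely, for all large $k$ and whichever agents raise alarms,
\begin{equation}\label{capture}
|\theta_i(2T)-\theta_i^*|_T\le2q^4\qquad\text{for all }i .
\end{equation}

Let $\eta_i=\nu_i-q\nu_i'$, so that $\gamma_i-\eta_i=g_i-qb_i$. Apply Lemma \ref{noise} to the columns of $C_ie^{S_it}/\|C_i\|$, and integrate by parts against $e^{N_it}\phi$ using Lemma \ref{free}(b). Almost surely, for large $k$, all slots and all $\phi$,
\begin{equation}\label{nb}
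|\avg_{J_l}\eta_i^\top Y_i\phi|\le ckqh^{-1/2}|\phi|_T\le|\phi|_T/q^2 .
\end{equation}

Let $U_i=\{\vartheta:|\vartheta-\theta_i^*|_T\le1\}$. We prove the following statement by induction on the stage $s$.
\begin{quote}
$(H_s)$: For each $i$, $U_i\subset\Theta_{i,s}\subset\{\vartheta:|\vartheta-\theta_i^*|_T\le R_s\}$. If agent $i$ had no search slot in the earlier stages of the epoch, then also $|\theta_i^0-\theta_i^*|_T\le R_s$.
\end{quote}
Since $R_1\ge T^k$ and $\|\theta_i^*\|\le c$, the statement $(H_1)$ follows for large $k$ from (\ref{apriori}) and Lemma \ref{free}(a).

Assume $(H_s)$ and write $R=R_s\ge q^4$. For all slots $l$ of the stage, $\phi_{il}=\vartheta_{il}-\theta_i^*$ satisfies $|\phi_{il}|_T\le R$. During slot $l$, the difference $\theta_i(t)-\vartheta_{il}$ lies in $\ker N_i$ and has norm at most $q$. Thus (\ref{repr}) gives
\begin{equation}\label{near}
\|x_i-x^*-Y_i\phi_{il}\|\le cq\qquad\text{on }J_l .
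\end{equation}
Define
\[
r_{il}=\avg_{J_l}\big[\tilde f_i(x_i)-f_i(x^*)-qb_i^\top(x_i-x^*)\big].
\]
Then $|r_{il}|\le cqR$. Using (\ref{cancel}), (\ref{near}), Lemma \ref{penalty} and (\ref{coer}) in turn,
\begin{equation}\label{rlow}
\sum_ir_{il}=\avg_{J_l}\Phi_t(x)\ge c^{-1}\sum_i\avg_{J_l}\|Y_i\phi_{il}\|-cq^2 .
\end{equation}
We claim that each agent separately satisfies
\begin{equation}\label{rup}
\sum_lr_{il}\le ckq^6R .
\end{equation}
There are three kinds of slots.

\emph{Slots completed before the alarm.} Here $\gamma_i=\tilde\gamma_i$ and $\|\gamma_i\|+\|\eta_i\|\le cq$. Convexity, (\ref{near}), (\ref{nb}) and $q^2\le R/q^2$ give
\[
r_{il}\le\avg_{J_l}(\gamma_i-\eta_i)^\top(x_i-x^*)\le\avg_{J_l}\gamma_i^\top Y_i\phi_{il}+cR/q^2 .
\]
By (\ref{track}) and Lemma \ref{free}(b),
\[
\gamma_i^\top Y_i\phi_{il}\le-\alpha^{-1}\dot\theta_i^\top e^{N_it}\phi_{il}+cqR/T .
\]
Since $\|\theta_i-\theta_i^0\|\le q$, integration by parts gives $|\int_{J_l}\dot\theta_i^\top e^{N_it}\phi_{il}\,dt|\le cqR$. As $\alpha h=T^{1/2-o(1)}$, we conclude that $r_{il}\le cR/q^2$. These slots contribute at most $cq^6R$.

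\emph{The slot containing the alarm.} There is at most one, and it contributes at most $cqR$.

\emph{Search slots.} Let $\vartheta\in U_i$. By (\ref{repr}), on $J_l$ we have $Y_i(\vartheta_{il}-\vartheta)=x_i-z$ for a function $z(t)$ with $\|z-x^*\|\le c$. Therefore
\begin{align*}
(\gamma_i-\eta_i)^\top(x_i-z)&\ge f_i(x_i)-f_i(z)-qb_i^\top(x_i-z)\\
&\ge\tilde f_i(x_i)-f_i(x^*)-qb_i^\top(x_i-x^*)-cq .
\end{align*}
Average this and use (\ref{nb}) with $|\vartheta_{il}-\vartheta|_T\le2R$. Since $r_{il}/(q^2R)\le c/q\le1$,
\[
\min\{1,\mu_{il}^\top(\vartheta_{il}-\vartheta)\}\ge\frac{r_{il}}{q^2R}-cq^{-4}.
\]
Let $\bar r$ be the sum of $r_{il}$ over the search slots of the stage. There are at most $q^8$ of them, so the final weight satisfies $\log W\ge\bar r/(q^6R)-c$ on $U_i$. Lemma \ref{weights} with $\lambda=q^{-4}$ gives $\int W\le e^{676}\vol\Theta_{i,1}$. Hence
\[
\frac{\bar r}{q^6R}\le c+\log\frac{\vol\Theta_{i,1}}{\vol U_i}\le ck,
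\]
where the last step uses Lemma \ref{free}(a). This proves (\ref{rup}).

Combining (\ref{rlow}) and (\ref{rup}), we obtain for every agent and large $k$
\begin{equation}\label{small}
q^{-8}\sum_l\avg_{J_l}\|Y_i(\vartheta_{il}-\theta_i^*)\|\le ckR/q^2\le R/(2q).
\end{equation}
By (\ref{cand}) it follows that $U_i\subset\Theta_{i,s+1}$, and in particular the set in (\ref{cand}) has positive volume. Let $E=\bigcup_lJ_l$, so that $|E|=T/(4k^2)$. For $\vartheta\in\Theta_{i,s+1}$, (\ref{cand}) and (\ref{small}) give $\avg_E\|Y_i(\vartheta-\theta_i^*)\|\le2R/q$. By (\ref{small}), the same holds for $\vartheta=\theta_i^0$ if agent $i$ has not yet searched. In both cases Lemma \ref{free}(c) yields
\[
|\vartheta-\theta_i^*|_T\le ck^{2d_i}R/q\le R/2 .
\]
This is $(H_{s+1})$. The constants do not depend on $s$, so one threshold on $k$ serves all stages. The last stage has scale $q^4$, and the final plan differs from the last $\vartheta_{il}$ by a vector in $\ker N_i$ of norm at most $q$. This proves (\ref{capture}).

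\textbf{Step 3.} We now show that tracking brings the team close to optimal consensus before any alarm can occur.

Consider a late epoch. Let $t_a\ge3T/2$ be the earliest alarm time in the team, with $t_a=2T$ if there is none. For $t\ge t_1$, put
\[
w_i(t)=e^{N_it}(\theta_i(t)-\theta_i^*),\qquad p_i=\Pi_iw_i,\qquad p=(p_1,\ldots,p_n)\in\mathcal K=\prod_i\ker N_i .
\]
By (\ref{capture}) for the previous epoch and Lemma \ref{free}(a),
\begin{equation}\label{start}
|\theta_i(T)-\theta_i^*|_T\le cq^4 .
\end{equation}
Tracking changes the plan only along $\ker N_i$. Hence (\ref{start}), (\ref{jump}) and Lemma \ref{free}(b) give $\|N_iw_i\|+\|w_i-p_i\|\le cq^5/T$ on $[T,t_a]$. By (\ref{jump}), $p$ does not jump at $t_c$. Thus on $[T,t_a]$,
\begin{equation}\label{pdot}
\begin{gathered}
\|\dot p_i+\alpha\Pi_ie^{-S_it}C_i^\top\tilde\gamma_i\|\le T^{-1+o(1)},\\
\|\dot p\|+\|x(t)-y^{p(t)}(t)\|\le T^{-1/2+o(1)} .
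\end{gathered}
\end{equation}

The optimal bounded free motions form the set
\[
\Sigma=\{p\in\mathcal K:\ \Psi(y^p(t))=0\text{ for all }t\in\R\}.
\]
It is closed and convex and contains $0$. It is bounded by observability and Assumption \ref{aX}. It is invariant under the rotations $\mathrm{diag}(e^{S_it})$, which act on $y^p$ as time shifts. For every $\epsilon>0$ there are $\kappa,\tau'>0$ such that, for $p\in\mathcal K$ and intervals $J$,
\begin{equation}\label{kappa}
\avg_J\Psi(y^p)\ge\kappa\qquad\text{whenever }\dist(p,\Sigma)\ge\epsilon\text{ and }|J|\ge\tau' .
\end{equation}
To see this, let $p\notin\Sigma$. The rotations return arbitrarily close to the identity at arbitrarily large times, so $\Psi(y^p(t))>0$ for some $t>0$. The increasing open sets $\{p:\int_0^j\Psi(y^p)>1/j\}$ therefore cover the compact set $\{p:\dist(p,\Sigma)=\epsilon\}$, and one of them contains it. Convexity along the segment from $P_\Sigma(p)$ to $p$ extends the bound to larger distances. Rotation invariance extends it to every interval of length $j$. Thus (\ref{kappa}) holds with $\tau'=j$ and $\kappa=1/(2j^2)$.

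Let $\tilde p=p-P_\Sigma(p)$, and take the Lyapunov function $V=\frac12\|\tilde p\|^2$. Let $t_b$ be the first time in $[T,t_a]$ at which $\|\tilde p\|=q^5$, with $t_b=t_a$ if there is none. Let $z(t)\in X$ be the common value of the components of $y^{P_\Sigma(p(t))}(t)$. By (\ref{pdot}),
\begin{equation}\label{xz}
\|x_i-z-Y_i\tilde p_i\|\le T^{-1/2+o(1)},
\end{equation}
so $\|x_i-z\|\le cq^5$ on $[T,t_b]$.

On this interval, clipping preserves the subgradient inequality:
\begin{equation}\label{clip}
(\sat_{q^6}(\hat g_i)-\nu_i)^\top(x_i-z)\ge\tilde f_i(x_i)-\tilde f_i(z).
\end{equation}
This is immediate if $\|\hat g_i\|\le q^6$. Otherwise, let $\omega=\hat g_i/\|\hat g_i\|$. The noise and the subgradients of $f_i$ at $z+\omega$ are bounded by $c$, so monotonicity of $\partial f_i$ gives $\hat g_i^\top(x_i-z-\omega)\ge-cq^5$. Multiplying by $q^6/\|\hat g_i\|<1$ shows that the left side of (\ref{clip}) is at least $q^6-cq^5$. The right side is at most $cq^5$, so (\ref{clip}) holds for large $k$.

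From $\dot V=\tilde p^\top\dot p$ and (\ref{pdot}), (\ref{xz}), (\ref{clip}), (\ref{cancel}), almost everywhere on $[T,t_b]$,
\begin{equation}\label{Vdot}
\dot V\le-\alpha\Phi_t(x)-\alpha\sum_i\eta_i^\top Y_i\tilde p_i+T^{-1+o(1)} .
\end{equation}
We integrate this over $J=[t',t'']\subset[T,t_b]$ with $|J|\ge\tau$. Split $J$ into intervals of length between $\tau$ and $2\tau$, and freeze $p$ on each. Lemma \ref{penalty} and (\ref{pdot}) give
\[
\int_J\Phi_t(x)\ge\int_J\Psi(x)-|J|\,T^{-1/2+o(1)} .
\]
For the noise term, apply Lemma \ref{noise} to $\zeta_i(t)=Y_i(t)\tilde p_i(t-\tau)/(\|C_i\|q^5)$, set to zero when $t<t_1+\tau$ or $\|\tilde p(t-\tau)\|>q^5$. On $[T+\tau,t_b]$, replacing $\tilde p(t)$ by $\tilde p(t-\tau)$ changes $\eta_i^\top Y_i\tilde p_i$ by at most $T^{-1/2+o(1)}$. The interval $[T,T+\tau]$ contributes at most $cq^6$. Since $|J|T^{-1/2}\le|J|^{1/2}$, almost surely for all large $k$ and all such $J$,
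\begin{equation}\label{Vint}
V(t'')-V(t')\le-\alpha\int_J\Psi(x)\,dt+\alpha T^{o(1)}|J|^{1/2} .
\end{equation}

Fix $\epsilon\in(0,1]$, and cut $[T,t_b]$ into blocks of length $T^{1/4}$, the last possibly shorter. By (\ref{pdot}), $p$ and $\tilde p$ change by $o(1)$ within a block. If a full block starts with $\|\tilde p\|\ge\epsilon$, then (\ref{kappa}) and (\ref{Vint}) show that $V$ decreases over it by at least $\kappa T^{-1/4}/2$, for large $k$. Consequently, for the starting time $t'$ of any block,
\begin{equation}\label{stay}
\|\tilde p(t)\|\le\max\{\|\tilde p(t')\|,\epsilon\}+\epsilon\qquad(t'\le t\le t_b).
\end{equation}
By (\ref{start}), $\|\tilde p(T)\|\le cq^4$, and hence $t_b=t_a$. Moreover, some block starts with $\|\tilde p\|<\epsilon$ within time $cq^8T^{1/2}/\kappa<T/4$. Therefore, for large $k$,
\begin{equation}\label{settled}
\|\tilde p(t)\|\le2\epsilon\qquad(5T/4\le t\le t_a).
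\end{equation}

\textbf{Step 4.} Finally, we show that no alarm occurs in a late epoch, and conclude.

By (\ref{settled}) and the boundedness of $\Sigma$, we have $\|w_i\|\le c$ and $\|x_i\|\le c$ on $[5T/4,t_a]$. Comparing the least-squares solution $\hat\theta_i$ with the candidate $\theta_i^*$ gives
\[
\int_{5T/4}^{t_c}\|e^{A_it}(\hat\theta_i-\theta_i^*)\|^2dt\le4\int_{5T/4}^{t_c}\|w_i\|^2dt\le cT .
\]
Thus $|\hat\theta_i-\theta_i^*|_T\le c$ by Lemma \ref{free}(c). The vector
\[
\theta_i(t_c^-)-\theta_i(T)=w_i(t_c^-)-e^{N_it_c}(\theta_i(T)-\theta_i^*)
\]
lies in $\ker N_i$ and has norm at most $cq^4$. With (\ref{start}), this gives $|\hat\phi_i|_T\le cq^4\le q^5$. The drift correction is therefore carried out, and $\theta_i^0=\hat\theta_i-\Pi_ie^{N_it_c}\hat\phi_i$. Since $e^{N_it_c}\hat\phi_i=e^{N_it_c}(\hat\theta_i-\theta_i^*)-w_i(t_c^-)$ is bounded by $c$, we get $|\theta_i^0-\theta_i^*|_T\le c$. It follows that
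\[
\|\theta_i(t)-\theta_i^0\|=\|w_i(t)-e^{N_it}(\theta_i^0-\theta_i^*)\|\le c\qquad(t_c\le t\le t_a).
\]
The positions are continuous and $\partial f_i$ is locally bounded, so $\|\hat g_i\|\le c$ up to and slightly beyond $t_a$. Once $q>c$, no alarm can occur at $t_a$. Hence $t_a=2T$.

The function $p$ is continuous across epochs. Thus (\ref{settled}) for one epoch and (\ref{stay}) for the next give $\|\tilde p(t)\|\le3\epsilon$ for all large $t$. Since $\epsilon$ is arbitrary, $\tilde p\to0$. Then (\ref{xz}) gives $x_i(t)-z(t)\to0$ with $z(t)\in X$, which is (ii). The $w_i$ are bounded, so Step 1 completes (i).

Taking $J=[T,2T]$ in (\ref{Vint}) gives $\int_T^{2T}\Psi(x)\le T^{1/2+o(1)}$. Eventually all $x_i$ lie in $\mathcal B$, where the integrand of $\mathcal E$ is at most $c\Psi(x)$. The finitely many earlier epochs contribute a finite amount. Summing over the epochs proves (iii).
\end{proof}

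\begin{remark}
The algorithms of \cite{LR} concern first- and second-order agents. They assume exact measurements, a graph that is connected at all times and has a dwell time, and differentiable functions that each have a nonempty bounded set of minimizers. Theorem \ref{main} removes these conditions, together with all velocity measurements. In exchange, its controller has memory, its gains follow a common schedule, and consensus is asymptotic rather than in finite time.
\end{remark}

\subsection{Necessity and Optimality of the Exponent}
From here on, $(A_i,B_i,C_i)$ again denotes the whole model. The next theorem shows that no additional sensing or communication could relax Assumption \ref{aA}. Its necessity part is a standard argument for bounded controls (compare \cite{SSY}).

\begin{theorem}\label{iff}
For a team of detectable agents (\ref{plant}), the following are equivalent.
\begin{enumerate}
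\item[(a)] There are local controllers that almost surely achieve (\ref{goal}) from all initial states, for all convex objectives, graphs and noises satisfying Assumptions \ref{aX}--\ref{aN}.
\item[(b)] For each agent, each initial state and each $z\in\R^m$, some input with $\|u_i\|\le\bar u_i$ makes $x_i(t)\to z$.
\item[(c)] Assumption \ref{aA} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (c) implies (a). Taking every $f_i(x)=\|x-z\|^2$ shows that (a) implies (b).

Assume (b), and omit the index. Choose $M$ with $A+MC$ Hurwitz. Since $\dot\xi=(A+MC)\xi+Bu-Mx$, every admissible trajectory with $x\to z$ satisfies $\limsup\|\xi\|\le c(1+\|z\|)$, where $c$ does not depend on the initial state or on $z$. Suppose that $\ell A=\lambda\ell$ for a nonzero complex row vector $\ell$, and that either $\mathrm{Re}\,\lambda>0$, or $\mathrm{Re}\,\lambda=0$ and $\ell B=0$. If $|\ell\xi(0)|$ is large, then $|\ell\xi(t)|$ is nondecreasing under every admissible input. This contradicts the bound. Hence $A$ has no eigenvalue with positive real part, and $(A,B)$ is stabilizable.

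Take a limit point $(\xi^\circ,u^\circ)$ of the time averages of a trajectory with $x\to z$. Since $\xi$ is bounded, $A\xi^\circ+Bu^\circ=0$, $C\xi^\circ=z$ and $\|u^\circ\|\le\bar u$. Thus $\dist(\xi^\circ,\ker A)\le c$, and so $\dist(z,C\ker A)\le c$ for every $z$. The subspace $C\ker A$ must be $\R^m$.
\end{proof}

The exponent $1/2$ is the classical minimax exponent of stochastic convex optimization \cite{NY}. Theorem \ref{main}(iii) concerns a fixed objective function, so we repeat the classical two-point argument at a sequence of scales.

\begin{theorem}\label{lower}
Let $n=1$. Fix an agent, an initial state and a deterministic causal controller with a well-defined closed loop. The controller may read the whole state and ignore the input bound, but it learns about the objective only through $\hat g$. There are a differentiable convex objective and a noise satisfying Assumptions \ref{aX} and \ref{aN} such that, with probability at least $1/4$,
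\[
\limsup_{t\to\infty}t^\beta\mathcal E(t)=\infty\qquad\text{for every }\beta>1/2 .
\]
\end{theorem}

\begin{proof}
Let $m=1$; for larger $m$, add the squares of the other coordinates to the objective. For $j\ge1$, put $T_j=4^{j^2}$ and $\epsilon_j=T_j^{-1/2}/4$. Then $\sum_{l>j}\epsilon_l\le\epsilon_j/2$. Let $D_j$ be the set of the $2^{j-1}$ numbers $\sum_{l<j}\pm\epsilon_l$, and define
\[
H(a)=\frac{a^2}{2}+\sum_{j\ge1}4^{-j}\sum_{s\in D_j}|a-s| .
\]
This function is finite and strongly convex, so its conjugate $H^*$ is finite and differentiable.

For $a=\sum_j\pm\epsilon_j$ we have $|a|<1/4$. The objective $f_a(x)=H^*(x)-ax$ has minimum value $-H(a)$ and the nonempty bounded minimizer set $\partial H(a)$. Let the measurement be $\hat g(t)=(H^*)'(x(t))-Z_{\lfloor t\rfloor}$, where the $Z_l\in\{-1,1\}$ are independent with mean $a$. Assumption \ref{aN} holds with $\tau=1$. The trajectory on $[0,T_j]$ is a function of $Z_0,\ldots,Z_{T_j-1}$, and this function does not depend on $a$.

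Let $a$ and $a'$ differ only in the $j$th sign. They lie on opposite sides of a point of $D_j$, each at distance at least $\epsilon_j/2$ from it. By the Fenchel--Young inequality, the errors of any one trajectory for the two objectives satisfy
\[
\mathcal E_a(T_j)+\mathcal E_{a'}(T_j)\ge H(a)+H(a')-2H\Big(\frac{a+a'}2\Big)\ge4^{-j}\epsilon_j .
\]
The Kullback--Leibler divergence between the two laws of $Z_0,\ldots,Z_{T_j-1}$ is at most $T_j(2\epsilon_j)^2/(1-1/16)=4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence the probabilities, under $a$ and under $a'$, of the event
\[
\mathcal E(T_j)\ge4^{-j}\epsilon_j/2=T_j^{-1/2-1/j}/8
\]
add up to at least $1/2$.

Now choose all the signs independently and uniformly. For each $j$, this event has probability at least $1/4$. Hence with probability at least $1/4$ it occurs for infinitely many $j$. By Fubini's theorem, the same is true for some fixed $a$.
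\end{proof}

An agent that needs a steady force to hold its position cannot respect a prescribed input bound at every position. If the inputs need only remain bounded, the usual rank condition of output regulation is enough.

\begin{corollary}\label{cor}
Add an unknown constant vector to each state equation in (\ref{plant}), and drop the prescribed input bounds. Let Assumptions \ref{aX}--\ref{aA} hold, with $C_i\ker A_i=\R^m$ replaced by the condition that $\left[\begin{smallmatrix}A_i&B_i\\C_i&0\end{smallmatrix}\right]$ has full row rank. Then local controllers almost surely achieve (ii) and (iii) of Theorem \ref{main}, with bounded states and inputs.
\end{corollary}

\begin{proof}
Omit the index. By detectability, $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ has full column rank. We can therefore choose a matrix $G$ with $m$ columns such that $\left[\begin{smallmatrix}A&BG\\C&0\end{smallmatrix}\right]$ is invertible. Set $u=G\rho+v$ and $\dot\rho=v'$, and regard $(\xi,\rho)$ as the state and $(v,v')$ as the input. By invertibility, a shift of this state removes the constant vector without changing $x$, and every position is the output of an equilibrium. The Hautus tests show that the augmented system is stabilizable and detectable. Its new eigenvalues are zero. Theorem \ref{main} applies to it, with any bound on $(v,v')$.
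\end{proof}

\section{Examples}
The following examples apply Theorem \ref{main}; no numerical experiments are reported.

For a frictionless point mass $\ddot x=u$, we have $S=0$, and a plan $\theta=(\theta_1,\theta_2)$ is the straight line $\theta_1+t\theta_2$. The tracking rule is $\dot\theta_1=-\alpha\tilde\gamma$, and its contribution to the input is
\[
-\int_1^2(18-12\sigma)\,(\alpha\tilde\gamma)(t-\sigma)\,d\sigma .
\]
Each measurement thus produces a short push followed by an equal braking action. Once per epoch, the agent fits a line to its own planned motion and adopts the slope of that line as $\theta_2$. After the last alarm, these two operations generate the entire input.

Next, take the eight quadratic and quartic functions on $\R^2$ used in \cite{LR}, whose sum is minimized only at $(-1,-1)$. Let agent $i\le7$ be the chain $x_i^{(i)}=u_i$. Let agent $8$ be, in each coordinate, a minimal realization of $(1-s)/(s^2(s^2+1))$, which has an undamped oscillation and an unstable zero. Let the edges of a ring appear one at a time in periodic order. Assumptions \ref{aX}, \ref{aG} and \ref{aA} hold. For any positive input bounds, any initial states and any noise satisfying Assumption \ref{aN}, all eight positions converge almost surely to $(-1,-1)$.

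\section{Conclusions}
This paper characterized the detectable linear agents with bounded inputs that can solve convex problems with nonempty bounded solution sets from gradients and bearings alone, on undirected uniformly jointly connected graphs. They are exactly the agents that could reach every set point with complete information. Under bounded zero-mean noise of finite correlation time, the restricted sensing also leaves the optimal exponent of the time-averaged error unchanged. The construction relies on exact models and a common clock, and persistent disturbances other than the constant ones of Corollary \ref{cor} were not treated. Its parameters were chosen to shorten the proof, and the epoch from which the estimates apply is far too late for practical use. Finding a controller with the same scope and a short transient remains open.

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
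\bibitem{WE} J. Wang and N. Elia, ``A control perspective for centralized and distributed convex optimization,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\bibitem{KCM} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{LRF} P. Lin, W. Ren, and J. A. Farrell, ``Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{LR} P. Lin and W. Ren, ``Distributed adaptive gradient optimization algorithm,'' arXiv preprint, March 2017.
\bibitem{ZYB} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed discrete-time optimization in multiagent networks using only sign of relative state,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
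\bibitem{ZLWC} Y. Zhao, Y. Liu, G. Wen, and G. Chen, ``Distributed optimization for linear multiagent systems: Edge- and node-based adaptive designs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{TDH} Y. Tang, Z. Deng, and Y. Hong, ``Optimal output consensus of high-order multiagent systems with embedded technique,'' \emph{IEEE Trans. Cybern.}, vol. 49, 2019.
\bibitem{LYLX} L. Li, Y. Yu, X. Li, and L. Xie, ``Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems,'' arXiv:2101.04353, 2021.
\bibitem{MLH} J. Ma, S. Liang, and Y. Hong, ``Distributed optimal output consensus control of heterogeneous multi-agent systems with safety constraints,'' arXiv:2401.06245, 2024.
\bibitem{XL} Y. Xie and Z. Lin, ``Global optimal consensus for higher-order multi-agent systems with bounded controls,'' \emph{Automatica}, vol. 99, 2019.
\bibitem{LQHJ} T. Liu, Z. Qin, Y. Hong, and Z.-P. Jiang, ``Distributed optimization of nonlinear multiagent systems: A small-gain approach,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
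\bibitem{SSN} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.
\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol. 69, 2007.
\bibitem{Levin} A. Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol. 6, 1965.
\bibitem{Newman} D. J. Newman, ``Location of the maximum on unimodal surfaces,'' \emph{J. ACM}, vol. 12, 1965.
\bibitem{BL} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag, and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
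\bibitem{Kreis} G. Kreisselmeier, ``Stabilization of linear systems in the presence of output measurement saturation,'' \emph{Systems \& Control Letters}, vol. 29, 1996.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol. 30, 2007.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
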